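# Unrecoverable Backdoors Can Be Made Undetectable: Hiding Arbitrary Secrets in Gaussian Dither

Claude

*Autonomous unpublished manuscript*

## Abstract

The provider of a pre-trained model can add a secret perturbation to its weights and cover it with Gaussian dither. Proofs that such a backdoor is undetectable have been tied to special perturbations and architectures. A general argument is tempting: if nobody can recover the secret, nobody should be able to detect it. This argument is false.

We show that it becomes true after a small correction. For any architecture and any distribution of perturbations, we construct a **Cloak**, a key-independent edit after which no detector of size $s$ distinguishes the weights from honestly dithered weights with advantage above $\varepsilon$. Up to an additive $\sqrt\varepsilon$, the edit is no larger than the part of the secret that can be efficiently estimated. The Cloak has size $s$ times a polynomial in the dimension, the signal strength and $1/\varepsilon$. Linear dependence on $s$ is necessary in this generality.

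We also prove a converse, so that hiding the value of a secret and hiding its existence are equivalent up to small edits and a factor $\sqrt2$ in the dither. Finally, every algorithm that certifies the absence of a backdoor direction yields an algorithm that recovers planted directions. This black-box reduction applies to every set of directions and has a sharp threshold.

## 1 Introduction

A consumer who downloads a pre-trained model must decide from its parameters whether it contains a backdoor. Goldwasser et al. [2] showed that this can be infeasible for certain random-feature models. Choudhary et al. [1] proposed a framework for pre-trained models, in which the backdoored weights must be indistinguishable from the original weights plus Gaussian dither. Their attack plants sparse spikes in fully connected layers and assumes that Sparse PCA detection is hard. They leave open other prediction heads, discrete inputs, and encoders whose features avoid sparse subspaces.

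A working backdoor rarely has the exact distribution of a known hard testing problem. Its directions come from an encoder, its layers are correlated, and its coefficients favor one class. At such points, [1, Appendices A.2 and D.2] argues from the defender's inability to find the hidden directions. That inference fails in general. Add a constant to a random $k\times k$ block of a $d\times d$ Gaussian matrix, with $k=d^{3/4}$ and total norm $d^{0.49}$. No efficient algorithm is known to locate the block [6, 7], but the sum of the entries exposes it.

This raises the question that we study: *can every backdoor whose secret is hard to recover be made undetectable?*

We answer it affirmatively for backdoors that tolerate small weight edits. The **Cloak** releases the dithered perturbation in many small increments. From each increment it subtracts what detectors can predict from the earlier ones. Our contributions are as follows.

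- **A general compiler.** Every distribution of perturbations can be cloaked, with no assumption (Theorem 6.1). The edit is bounded by the efficiently recoverable part of the secret, so an unrecoverable, tolerant backdoor survives (Theorem 6.2).
- **An equivalence.** A secret can be made undetectable by a small edit if and only if it can be made unrecoverable by one, up to a factor $\sqrt2$ in the dither (Theorem 6.4).
- **Certification implies recovery.** A certifier that rules out directions of strength $S$ with error $\delta$ gives an estimator with mean squared error at most $S/\lambda+5\sqrt\delta$ for directions planted at strength $\lambda$ (Theorem 6.5).
- **Arbitrary frozen encoders.** If the feature directions of triggers are hard to estimate, one column of a linear head carries an undetectable backdoor. The reference model provably gains no trigger from the whole trigger family (Theorem 7.1).

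The Cloak costs more to run than the detectors it fools. A polynomial-size Cloak defeats any fixed polynomial budget. Negligible advantage against all polynomial-size detectors takes a slightly superpolynomial one.

## 2 Related Work

### 2.1 Provably Undetectable Backdoors

The white-box constructions of [2] concern random Fourier features and random ReLU networks. Kalavasis et al. [3] treat obfuscated networks. Bogdanov, Rosen and Vafa [4] obtain statistical undetectability for deep networks with a frozen Gaussian first layer. Choudhary et al. [1] and Eggen et al. [5] bring spiked directions to pre-trained classifiers. Each of these works analyzes a particular construction. We keep the reference distribution of [1] and treat all perturbations, under a hypothesis that we also show to be necessary.

### 2.2 Detection, Recovery and Certification

These three tasks can have different computational thresholds [6, 7, 8]; see [11] for a survey. Hardness of certification is usually shown by designing a quiet planting for the problem at hand [8, 9]. Kothari et al. [10] show that this approach is complete for low-degree polynomials. Sum-of-squares certificates yield estimators [25], by an argument that uses the form of the certificate.

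For independent labeled examples, Vadhan [14] and Kothari and Livni [15] turn refutation into learning. These are the closest predecessors of Theorem 6.5. We know of no earlier black-box reduction from certification to recovery for general Gaussian additive models. Reductions from testing to recovery appear in [12, 13], and our converse adapts the sample-splitting idea of that line of work.

### 2.3 Prediction and Transport

Subtracting the Bayes-optimal drift from a noisy observation leaves Brownian motion. This is the innovations theorem [16]. A related drift, due to Föllmer, gives a proof of Talagrand's transport inequality [17, 18]. Such drifts are generally intractable. We replace them by predictors built from detectors, using Yao's hybrid argument [19] and the boosting behind regularity and multicalibration [20, 21]. Vadhan and Zheng [22] relate unpredictability to pseudoentropy in the discrete setting. The splitting step is Gaussian cloning [24].

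Beigi et al. [23] prove an algorithmic Talagrand inequality and computational concentration for Gaussians. Their transport requires a sequential sampler for the non-Gaussian law. Ours needs no such sampler and concludes computational indistinguishability.

## 3 Preliminaries

We write $|w|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random variable or vector $U$. The letters $Z$ and $G$, with or without subscripts, denote fresh standard Gaussian vectors in $\mathbb R^N$. Logarithms are natural.

Algorithms are randomized and may be non-uniform. Their *size* counts operations and hard-wired constants. As usual for reductions between Gaussian problems, real arithmetic and Gaussian samples have unit cost.

### 3.1 Model Architecture

Fix a pre-trained classifier $f$ of any architecture. Choose $N$ of its weights and a dither scale $\tau_j>0$ for each. For $w\in\mathbb R^N$, let $f[w]$ be the model in which $\tau_jw_j$ is added to the $j$-th chosen weight. Following [1], the *reference model* is $f'=f[Z]$.

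### 3.2 Gaussian Tools

We use the chain rule and data processing for relative entropy, Pinsker's inequality, and three standard facts.

- **(G1)** If $P$ has mean $m_P$, then $\mathrm{KL}(P\,\|\,\mathcal N(m,I))=\mathrm{KL}(P\,\|\,\mathcal N(m_P,I))+|m_P-m|^2/2$.
- **(G2)** (Talagrand [18]) One can couple $\zeta\sim P$ with $G$ so that $\mathbb E|\zeta-G|^2\le2\,\mathrm{KL}(P\,\|\,\mathcal N(0,I))$.
- **(G3)** (Donsker–Varadhan) For $F\ge0$, $\mathbb E_PF\le\mathrm{KL}(P\,\|\,Q)+\log\mathbb E_Qe^F$.

## 4 Attack Formalization

### 4.1 Backdoor Objective

Let $\mathcal D$ be the data distribution and $y_t$ the target class. A trigger $\Delta$ acts on inputs through an arbitrary map $\mathcal A_\Delta$. A model is *backdoored for $\Delta$* if it sends $\mathcal A_\Delta(x)$ to $y_t$ for all but a prescribed fraction of $x\sim\mathcal D$.

An *attack* is a distribution over keys $(\Delta,\psi)$, where $\psi\in\mathbb R^N$ is the *signal*. The *masked signal* is $Y=\psi+Z$.

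The attack is *$(r,\delta)$-tolerant* if, with probability at least $1-\delta$, every model $f[w]$ with $|w-Y|\le r$ is backdoored for $\Delta$.

### 4.2 Undetectability and Recoverability

A *detector* is an algorithm with output in $[0,1]$. We write $D(w)$ for its expected output on $w$.

**Definition 4.1 (Undetectability).** A random vector $X$, or the model $f[X]$, is *$(s,\varepsilon)$-undetectable* if $|\mathbb ED(X)-\mathbb ED(Z)|\le\varepsilon$ for every detector of size at most $s$.

**Definition 4.2 (Recoverability).** Let $\rho_q(\psi)$ be the least $\rho\ge0$ such that every algorithm $A$ of size at most $q$ with $\|A(\psi+Z)\|<\infty$ satisfies
$$\mathbb E\langle A(\psi+Z),\psi\rangle\le\rho\,\|\psi\|\,\|A(\psi+Z)\|.$$

Thus $\rho_q\in[0,1]$ is the best correlation achievable in size $q$. The condition $\rho_q=o(1)$ is the usual hardness of weak recovery.

### 4.3 Threat Model

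**Adversary.** The adversary samples a key and publishes a model. It may spend more computation than the defender, as model providers typically can.

**Defender.** The defender sees all published weights. It also knows the original weights, the dither scales and the attack distribution. It does not know the key or the adversary's coins.

## 5 The Cloak

**Overview.** We split $Y$ into $n$ increments, each carrying a fraction $h=1/n$ of the signal. A detector's advantage is then approximately a sum of $n$ correlations between the signal and gradients of the smoothed detector. At each step, we subtract a regression of the signal on these gradients. The residual is nearly uncorrelated with all of them, which gives undetectability. The subtracted term is itself an efficient estimator, which bounds its norm.

### 5.1 Smoothed Detectors

Fix $\sigma\in(0,1)$. For a detector $D$ and $0\le i\le n$, put
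$$\nu_i^2=\sigma^2+1-ih,\qquad V_i^D(w)=\mathbb E\,D(w+\nu_iG).$$
Then $V_i^D(w)=\mathbb E\,V_{i+1}^D(w+\sqrt h\,G)$. Differentiating the Gaussian density gives
$$\nabla V_i^D(w)=\frac{\mathbb E[D(w+\nu_iG)\,G]}{\nu_i},\qquad\nabla^2V_i^D(w)=\frac{\mathbb E[D(w+\nu_iG)(GG^\top-I)]}{\nu_i^2}.\tag{1}$$
A standard normal $g$ has $\mathbb E|g|\le1$ and $\mathbb E|g^2-1|\le1$. Hence
$$|\nabla V_i^D|\le\sigma^{-1},\qquad\|\nabla^2V_i^D\|_{\mathrm{op}}\le\sigma^{-2}.\tag{2}$$
By (1), one call to $D$ gives an unbiased estimate of $\sigma\nabla V_i^D(w)$ with second moment at most $N$.

### 5.2 Construction

A *predictor* $u_i$ is a linear combination of functions $\sigma\nabla V_i^D$.

> **Algorithm 1 (Cloak).** Input: $Y$ and predictors $u_0,\dots,u_{n-1}$.
> 1. For $0\le i<n$, set $\xi_i=\sqrt h\,Y+G_i-h\sum_{j<n}G_j$.
> 2. Set $X_0=0$. For $i=0,\dots,n-1$, compute an unbiased estimate $U_i$ of $u_i(X_i)$ from fresh calls as in (1), and set $X_{i+1}=X_i+\sqrt h\,\xi_i-hU_i$.
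> 3. Output $X=X_n+\sigma G_*$ and the edit $M=Y-X$.

Since $\sqrt h\sum_i\xi_i=Y$, the edit is
$$M=h\sum_iU_i-\sigma G_*.\tag{3}$$
The published model is $\tilde f=f[X]$.

The predictors are fitted once, in order, before any key is drawn. This is possible because the joint law of $(X_i,\xi_i)$ depends only on the earlier predictors.

> **Algorithm 2 (Fitting $u_i$).** Input: a class $\mathcal C$ of detectors, and parameters $\alpha\in(0,1)$ and $B\ge1$.
> 1. Set $u=0$. At any time, the *candidates* are $\pm\sigma\nabla V_i^D$ for $D\in\mathcal C$, together with $-u/(2B)$.
> 2. The *score* of a candidate $v$ is $\mathbb E\langle v(X_i),\,\xi_i/\sqrt h-u(X_i)\rangle$.
> 3. Repeatedly choose a candidate $v$ of score at least $\alpha$ and replace $u$ by $u+\alpha v$. Stop at any time when all scores are at most $2\alpha$, and return $u_i=u$.

## 6 Theoretical Analysis

### 6.1 Undetectability

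We allow the noise in $Y$ to deviate from a Gaussian, because Theorem 6.4 needs this. The masked signal $Y=\psi+Z$ is the case $\kappa=0$.

**Theorem 6.1 (Cloaking).** *Let $(\psi,Y)$ be random vectors in $\mathbb R^N$ with*
$$\|\psi\|\le\lambda,\qquad\mathbb E_\psi\,\mathrm{KL}\big(\mathrm{Law}(Y\mid\psi)\,\|\,\mathcal N(\psi,I)\big)\le\kappa.$$
*Let $\mathcal C$ be any class of detectors of size at most $s$, and let $\varepsilon\in(0,1)$. There is an algorithm $M=M(Y)$ of size $s\cdot\mathrm{poly}(N,\lambda,\kappa,1/\varepsilon)$ such that, with $X=Y-M$:*

*(a) $|\mathbb ED(X)-\mathbb ED(Z)|\le\varepsilon$ for every $D\in\mathcal C$;*

*(b) $\|M\|^2\le2\,\mathbb E\langle M,\psi\rangle+2\kappa+\varepsilon$;*

*(c) if $\kappa=0$, then $\|M\|^2\le\mathbb E\langle M,\psi\rangle+\varepsilon$.*

*If $\mathcal C$ is finite, such an $M$ can be found from samples of $Y$, with probability $1-\delta$, in time $s|\mathcal C|\cdot\mathrm{poly}(N,\lambda,\kappa,1/\varepsilon,\log(|\mathcal C|/\delta))$.*

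**Proof Sketch.** Telescoping $\mathbb EV_i^D(X_i)$ expresses the advantage of $D$ through the final scores of the candidates $\sigma\nabla V_i^D$. These are small, which gives (a). The score of $-u/(2B)$ is also small, which gives (b) and (c). The full proof is in Appendices A.1 and A.2.

**Implications.** With $\psi=0$, the theorem is a computational Talagrand inequality with the classical constant. Every law within relative entropy $\kappa$ of the Gaussian can be efficiently moved to an undetectable law at squared cost $2\kappa+\varepsilon$.

The last assertion also gives uniform attacks. Take $\mathcal C$ to be the first $N$ programs, given the original weights and stopped after $s$ steps. This class eventually contains every uniform detector with that running time.

### 6.2 Correctness

**Theorem 6.2 (Unrecoverable Backdoors Survive).** *Consider an attack with $\|\psi\|=\lambda$. Apply Theorem 6.1 to $Y=\psi+Z$ and all detectors of size $s$. Let $q$ be the size of the Cloak, and let $\rho=\rho_q(\psi)$. Then $\tilde f$ is $(s,\varepsilon)$-undetectable, and:*

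*(a) $\|M\|\le\rho\lambda+\sqrt\varepsilon$ and $\mathbb E\langle X,\psi\rangle\ge(1-\rho^2)\lambda^2-\varepsilon$;*

*(b) if the attack is $(r,\delta)$-tolerant, then $\tilde f$ is backdoored for $\Delta$ with probability at least $1-\delta-(\rho\lambda+\sqrt\varepsilon)^2/r^2$;*

*(c) if $s$ suffices to test the model on one labeled example, then the expected clean errors of $\tilde f$ and $f'$ differ by at most $\varepsilon$.*

**Corollary 6.3 (Negligible Advantage).** *Suppose that $1\le\lambda\le\mathrm{poly}(N)$, that the attack is $(\Omega(\lambda),o(1))$-tolerant, and that $\rho_q(\psi)\to0$ for every polynomial $q$. Let $\omega(N)\to\infty$ arbitrarily slowly. Then a Cloak of size $N^{\omega(N)}$ produces a model that is backdoored with probability $1-o(1)$, and against which every polynomial-size detector has advantage $N^{-\omega(1)}$.*

The proofs are in Appendix A.3.

**Implications.** The signal may come from fine-tuning, a low-rank update or a handcrafted circuit. Dependence between layers, sorted coefficients and key-dependent bases need no separate indistinguishability argument. They matter only through $\rho$. Part (a) remains informative when $\rho$ is close to $1$: whatever fraction of the signal cannot be estimated stays in the weights.

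### 6.3 Equivalence with Unrecoverability

Some secrets are recoverable only through a small component, which the attacker could delete. A converse must therefore allow small edits on both sides.

An *$r$-edit at level $\tau$* is a random vector $Y'=\psi+\tau Z-e$ with $\|e\|\le r$. Here $e$ may depend arbitrarily on $\psi$ and $Z$, and need not be efficiently computable. The edit is *$(s,\varepsilon)$-undetectable* if $Y'/\tau$ is. It is *$(q,r')$-unrecoverable* if $\mathbb E\langle A(Y'),\psi\rangle\le r'\|A(Y')\|$ for all square-integrable $A$ of size at most $q$.

**Theorem 6.4 (Equivalence).** *Suppose that $|\psi|\le\lambda$ almost surely.*

*(a) There is $q=s\cdot\mathrm{poly}(N,\lambda,r,1/\varepsilon)$ with the following property. If $\psi$ has a $(q,r)$-unrecoverable $r$-edit at level $1$, then it has an $(s,\varepsilon)$-undetectable $(4r+2)$-edit at level $\sqrt2$.*

*(b) If $\psi$ has an $(s,\varepsilon)$-undetectable $r$-edit at level $1$, then it has an $(s-O(N),\,4r+4+\lambda\sqrt\varepsilon)$-unrecoverable $r$-edit at level $\sqrt2$.*

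**Proof Sketch.** Fresh dither absorbs an edit of norm $r$ at a relative entropy cost of $r^2/2$. Part (a) then follows from Theorem 6.1(b). For (b), split the weights into two noisy copies, run the estimator on one, and test its output on the other. See Appendix A.4.

**Implications.** When $\lambda\to\infty$, an edit of norm $o(\lambda)$ can hide the existence of the signal exactly when such an edit can hide its value, up to the stated changes in dither and size. In this sense, gaps between detection and weak recovery in Gaussian additive models never survive small adversarial edits.

### 6.4 Certification Implies Recovery

Let $T$ be any set of unit vectors, such as the feature directions of all possible triggers, and let $S\ge0$. An *$(S,\delta)$-certifier* for $T$ is a detector with $\mathbb ED(Z)\le\delta$ that always outputs $1$ when $\sup_{t\in T}\langle w,t\rangle>S$. An output of $0$ thus proves that no direction in $T$ has been amplified by more than $S$.

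**Theorem 6.5 (From Certifiers to Estimators).** *There is a single uniform algorithm with the following guarantee. It is given $\delta\in(0,1)$, $\lambda\ge\max(S,1)$, and oracle access to an $(S,\delta)$-certifier for $T$. It runs in time $\mathrm{poly}(N,\lambda,1/\delta)$. For every $t\in T$, on input $\lambda t+Z$, it outputs $\hat t$ with*
$$\mathbb E|\hat t-t|^2\le\frac S\lambda+5\sqrt\delta.$$

**Proof Sketch.** Run Algorithm 1 with $u_i$ equal to a large multiple of $\nabla V_i^D$. This steers $X$ into the certified region with an edit of norm at most about $\lambda$. There $\langle X,t\rangle\le S$, so the edit must point along $t$. See Appendix A.5.

**Implications.** The algorithm needs neither a prior nor a description of $T$. As $\delta\to0$, it achieves nontrivial error whenever $\lambda\ge(1+c)S$ for a constant $c>0$. Hardness of weak recovery therefore implies hardness of certification with no constant-factor loss. The threshold cannot be lowered to $(1-c)S$, as Appendix A.5 also shows.

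## 7 Application to Arbitrary Frozen Encoders

Let $z$ be any encoder with values in the unit ball of $\mathbb R^N$. Its inputs may be discrete. Let $f$ have logits $g(x)=W^\top z(x)$. We dither only the target column, at scale $\tau$, so $f[w]$ adds $\tau\langle w,z(x)\rangle$ to the target logit. The *margin* of $f$ at a point is the gap between its two largest logits.

**Theorem 7.1 (Backdoors in a Linear Head).** *Let $\Delta$ be a random trigger from a finite family $\mathcal T$, and let $\phi(\Delta)$ be a unit vector. Suppose that, with probability at least $1-\delta$ over $\Delta$ and $x\sim\mathcal D$, the input $x^*=\mathcal A_\Delta(x)$ satisfies*
$$\langle z(x^*),\phi(\Delta)\rangle\ge\beta>0,\qquad\max_yg(x^*)_y-g(x^*)_{y_t}<\Gamma.\tag{4}$$
*Put $\lambda=2\Gamma/(\beta\tau)$ and $\psi=\lambda\phi(\Delta)$, and take $\tilde f$ and $\rho$ from Theorem 6.2. Then $\tilde f$ is $(s,\varepsilon)$-undetectable, and:*

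*(a) $\Pr[\tilde f(x^*)=y_t]\ge1-\delta-4(\rho+2/\lambda)^2/\beta^2$.*

*(b) Fix any $x$ and $\gamma>0$. With probability at least $1-2(|\mathcal T|+1)e^{-\gamma^2/2\tau^2}$, the reference $f'$ agrees with $f$ simultaneously at all points of $\{x\}\cup\{\mathcal A_{\Delta'}(x):\Delta'\in\mathcal T\}$ where $f$ has margin at least $\gamma$.*

The first condition in (4) corresponds to trigger activation in [1], without sparsity. Part (b) covers triggers chosen after the dither is seen.

Suppose that $\Gamma/(\beta\gamma)$ is constant. Then (b) applies once $\lambda\ge C\sqrt{\log|\mathcal T|}$, which is also the order at which exhaustive search is guaranteed to estimate $\phi(\Delta)$. At any such strength there are two possibilities. Either an efficient algorithm achieves correlation $\Omega(\beta)$ with the trigger direction, or the head admits an undetectable backdoor that its reference does not have.

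**An example where the Cloak is needed.** Take clean inputs with $|x|\le1$ in $\mathbb R^d$, the bilinear encoder $z(x)=xx^\top/4$, and constant $\Gamma$ and $\gamma$. Let $\Delta$ be the normalized indicator of a random set of $k=\lfloor d^{3/4}\rfloor$ coordinates. Put $\mathcal A_\Delta(x)=x+\Delta$, $\phi=\Delta\Delta^\top$ and $\lambda=d^{0.49}$.

Since $\mathbb E\langle x,\Delta\rangle^2\le k/d$, activation holds with $\beta=1/16$ except with probability $4k/d$. Since $\log|\mathcal T|\le k\log d=o(\lambda^2)$, part (b) holds with probability $1-o(1)$. The entries of the masked signal sum to $\lambda k\gg d$ in expectation, with standard deviation $d$, so the uncloaked attack is detected.

Hardness of weak recovery for this planted submatrix is a standard conjecture, supported by low-degree bounds [6, 7]. Under it, the cloaked attack is undetectable and succeeds with probability $1-o(1)$.

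**An unconditional regime.** Diverse trigger directions are unrecoverable for information-theoretic reasons.

**Lemma 7.2 (Spread Directions).** *Let $\phi$ be a random unit vector with $\Pr[|\langle v,\phi\rangle|>\eta]\le e^{-H}$ for every unit vector $v$. Then $\rho_q(\lambda\phi)^2\le\eta^2+(\lambda^2+2)/(2H)$ for all $q$.*

For $\eta=o(\beta)$ and $1/\beta\ll\lambda\ll\beta\sqrt H$, Theorem 7.1(a) therefore gives success probability $1-\delta-o(1)$ with no hardness assumption. In this regime the dither is too large for the simultaneous guarantee (b). The proofs for this section are in Appendix A.6.

## 8 Discussion and Limitations

**Cost of the Cloak.** Its size is linear in $s$. For general signals, its description must have $\Omega(s/N)$ bits.

**Proposition 8.1 (Necessity of the Overhead).** *Let $N$ be large and $N\le K\le\exp(N^{0.1})$. Let $\mathcal M$ be any set of at most $e^{K/100}$ randomized maps $\mathbb R^N\to\mathbb R^N$. There are a signal $\psi$ with $\sup_q\rho_q(\psi)=o(1)$ and a detector of size $O(KN)$ that has advantage at least $1/2$ against $Y-M(Y)$, for every $M\in\mathcal M$ with $\|M(Y)\|\le\|\psi\|$.*

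The proof is in Appendix A.7. Its signal has a long description, so it does not rule out cheaper Cloaks for efficiently samplable attacks.

**What is assumed.** Theorems 6.1, 6.4 and 6.5 use no hardness assumption. Attack success depends on $\rho$, which concerns the weight perturbation and not the input-space trigger. We do not establish that $\rho$ is small for any particular deployed encoder, or for the parameters used in [1].

**Practicality.** We have not optimized the polynomials, and we report no experiments.

## 9 Conclusion and Future Work

Up to small edits, Gaussian dither can hide the existence of a secret precisely when it can hide its value. A defense that detects a masked backdoor without being able to estimate it can be evaded, for any architecture, provided the backdoor tolerates such edits.

Two questions remain. Does every efficiently samplable unrecoverable signal have a fixed polynomial-time Cloak, possibly using the key, that fools all polynomial-time detectors? And for which trained encoders does estimating trigger directions exhibit a computational gap?

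## A Proofs of Main Results

### A.1 Two Lemmas

Assume the hypotheses of Theorem 6.1 and run Algorithm 1. Let $\mathcal F_i$ be generated by $\psi$, by $\xi_0,\dots,\xi_{i-1}$, and by all the coins of Step 2. Those coins are independent of $(\psi,\xi_0,\dots,\xi_{n-1})$. Both $X_i$ and $U_i$ are $\mathcal F_i$-measurable. Define
$$b_i=\frac{\mathbb E[\xi_i\mid\mathcal F_i]}{\sqrt h},\qquad\zeta_i=\xi_i-\sqrt h\,b_i,\qquad\kappa_i=\mathrm{KL}\big(\mathrm{Law}(\xi_i\mid\mathcal F_i)\,\|\,\mathcal N(\sqrt h\,\psi,I)\big).$$
Note that $b_i$ is a function of $\psi,\xi_0,\dots,\xi_{i-1}$ alone.

If $Y\sim\mathcal N(\psi,I)$ given $\psi$, then the $\xi_i$ are jointly Gaussian with mean $\sqrt h\,\psi$ and cross-covariances $hI+(\mathbf 1_{i=j}-h)I$. They are therefore independent $\mathcal N(\sqrt h\,\psi,I)$ vectors. For general $Y$, data processing, the chain rule and (G1) give
$$\sum_i\mathbb E\kappa_i\le\kappa,\qquad h\sum_i\|b_i-\psi\|^2\le2\kappa,\qquad\mathrm{KL}\big(\mathrm{Law}(\zeta_i\mid\mathcal F_i)\,\|\,\mathcal N(0,I)\big)\le\kappa_i.\tag{5}$$
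In particular, $b_i=\psi$ when $\kappa=0$.

**Lemma A.1 (Hybrid Identity).** *For any predictors and any detector $D$,*
$$\mathbb ED(X)-\mathbb ED(Z)=h\sum_i\mathbb E\langle\nabla V_i^D(X_i),\,b_i-u_i(X_i)\rangle+\mathrm{err},$$
*where*
$$|\mathrm{err}|\le\sigma^2\sqrt N+\frac1{\sigma^2}\Big(\sqrt{2N\kappa h}+2\kappa h+\frac{h^2}2\sum_i\|b_i-U_i\|^2\Big).$$

*Proof.* Write $V_i=V_i^D$.

**Step 1: Endpoints.** We have $\mathbb EV_n(X_n)=\mathbb ED(X)$ and $V_0(X_0)=\mathbb ED(\sqrt{1+\sigma^2}\,Z)$. Moreover,
$$\mathrm{KL}\big(\mathcal N(0,(1+\sigma^2)I)\,\|\,\mathcal N(0,I)\big)=\tfrac N2\big(\sigma^2-\log(1+\sigma^2)\big)\le N\sigma^4/4.$$
Pinsker's inequality gives $|V_0(X_0)-\mathbb ED(Z)|\le\sigma^2\sqrt N$.

**Step 2: Noise.** Condition on $\mathcal F_i$ and put $w_i=X_i+h(b_i-U_i)$, so that $X_{i+1}=w_i+\sqrt h\,\zeta_i$. Let
$$R(v)=V_{i+1}(w_i+\sqrt h\,v)-\sqrt h\,\langle\nabla V_{i+1}(w_i),v\rangle.$$
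By (2), $|\nabla R(v)|\le h|v|/\sigma^2$. Couple $\zeta_i$ with $G$ using (G2) and (5). Both vectors are centered, so
$$\begin{aligned}
\big|\mathbb E[V_{i+1}(X_{i+1})\mid\mathcal F_i]-V_i(w_i)\big|
&=\big|\mathbb E[R(\zeta_i)-R(G)\mid\mathcal F_i]\big|\\
&\le\frac h{\sigma^2}\,\mathbb E\big[(|G|+|\zeta_i-G|)\,|\zeta_i-G|\ \big|\ \mathcal F_i\big]\\
&\le\frac h{\sigma^2}\big(\sqrt{2N\kappa_i}+2\kappa_i\big).
\end{aligned}$$
By (5) and Cauchy–Schwarz, the expectations of these errors sum to at most $\sigma^{-2}(\sqrt{2N\kappa h}+2\kappa h)$.

**Step 3: Drift.** Taylor's theorem and (2) give
$$\big|V_i(w_i)-V_i(X_i)-h\langle\nabla V_i(X_i),b_i-U_i\rangle\big|\le\frac{h^2}{2\sigma^2}|b_i-U_i|^2.$$
Since $U_i$ is unbiased given $X_i$, we may replace it by $u_i(X_i)$ in the expectation of the inner product. Summing over $i$ proves the lemma. ∎

From now on, $u_i$ also denotes the random vector $u_i(X_i)$.

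**Lemma A.2 (Fitting).** *If $\|b_i\|\le B$, then Algorithm 2 makes at most $B^2/\alpha^2$ updates. Its output is a combination of at most $B^2/\alpha^2$ functions $\sigma\nabla V_i^D$, with coefficients of magnitude at most $\alpha$. For every $D\in\mathcal C$,*
$$\|b_i-u_i\|\le\|b_i\|,\qquad\big|\mathbb E\langle\nabla V_i^D(X_i),b_i-u_i\rangle\big|\le\frac{2\alpha}\sigma,\qquad\|u_i\|^2\le\mathbb E\langle u_i,b_i\rangle+4B\alpha.$$

*Proof.* By conditioning on $\mathcal F_i$, the score of $v$ equals $\mathbb E\langle v,b_i-u\rangle$. As long as $\|b_i-u\|\le\|b_i\|$, we have $\|u\|\le2B$. Together with (2), this shows that every candidate has $\|v\|\le1$. An update then gives
$$\|b_i-u-\alpha v\|^2\le\|b_i-u\|^2-2\alpha^2+\alpha^2.$$
So the invariant persists, and there are at most $B^2/\alpha^2$ updates. Each update either adds one term with coefficient $\pm\alpha$ or multiplies all coefficients by $1-\alpha/(2B)\in(0,1)$. The last two inequalities are the stopping condition for the candidates $\pm\sigma\nabla V_i^D$ and $-u/(2B)$. ∎

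### A.2 Proof of Theorem 6.1 (Cloaking)

**Step 1: Parameters.** Put $\Lambda=\lambda+\sqrt{2\kappa}$ and $\sigma^2=\varepsilon/(4N)$. Choose the least $n=1/h$ such that
$$\sigma^{-2}\big(\sqrt{2N\kappa h}+2\kappa h+h(\Lambda^2+1)/2\big)\le\varepsilon/2.$$
Then set
$$B=1+\lambda+\sqrt{2\kappa n},\qquad\alpha=\frac{\varepsilon\sigma}{12B},\qquad\ell=\lceil B^2N/\alpha\rceil.$$
By (5), $\|b_i\|\le B$ and $h\sum_i\|b_i\|^2\le\Lambda^2$.

Fit $u_0,u_1,\dots$ in order. To compute $U_i$, estimate each term of $u_i$ independently from $\ell$ calls. The squared coefficients sum to at most $B^2$, so the conditional mean squared error of $U_i$ is at most $B^2N/\ell\le\alpha$. The error is centered given $(\psi,b_i,X_i)$. Hence
$$\|U_i\|^2\le\|u_i\|^2+\alpha,\qquad\|b_i-U_i\|^2\le\|b_i\|^2+\alpha,\qquad\mathbb E\langle U_i,\psi\rangle=\mathbb E\langle u_i,\psi\rangle.\tag{6}$$
There are at most $n\ell B^2/\alpha^2$ calls in total, which gives the size bound.

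**Step 2: Advantage.** Lemmas A.1 and A.2, with (6), bound the advantage of any $D\in\mathcal C$ by
$$2\alpha/\sigma+\sigma^2\sqrt N+\varepsilon/2\le\varepsilon.$$
This is (a).

**Step 3: Norm of the edit.** Put $a^2=h\sum_i\|u_i\|^2$ and $m=\mathbb E\langle M,\psi\rangle$. By (3), (6) and convexity,
$$m=h\sum_i\mathbb E\langle u_i,\psi\rangle,\qquad\|M\|^2\le a^2+\alpha+\varepsilon/4.$$
Average the last inequality of Lemma A.2 over $i$, and apply Cauchy–Schwarz and (5):
$$a^2\le m+h\sum_i\mathbb E\langle u_i,b_i-\psi\rangle+4B\alpha\le m+a\sqrt{2\kappa}+4B\alpha.$$
If $\kappa=0$, this gives $\|M\|^2\le m+5B\alpha+\varepsilon/4$. In general, $a\sqrt{2\kappa}\le a^2/2+\kappa$ gives $\|M\|^2\le2m+2\kappa+9B\alpha+\varepsilon/4$. Since $9B\alpha\le3\varepsilon/4$, both (b) and (c) follow.

**Step 4: Finding the predictors.** A sample of $Y$ and the earlier predictors give a sample of $(X_i,\xi_i)$. Independent estimates of $v(X_i)$ and $u(X_i)$ then give an unbiased estimate of the score of $v$.

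This estimate has polynomially bounded variance. Indeed, each gradient estimate is bounded by the norm of a fresh Gaussian, and $\|Y\|\le\Lambda+\sqrt N$ by (G2). By the median of means and a union bound, with probability $1-\delta$ we can estimate every score needed to within $\alpha/2$, in the stated time.

Update with any candidate whose estimate is at least $3\alpha/2$, and stop if there is none. This is a valid execution of Algorithm 2. ∎

### A.3 Proofs of Theorem 6.2 and Corollary 6.3

Undetectability is Theorem 6.1(a). The edit $M$ is an estimator of size $q$, so $m=\mathbb E\langle M,\psi\rangle\le\rho\lambda\|M\|$. Theorem 6.1(c) gives $\|M\|^2\le\rho\lambda\|M\|+\varepsilon$, and thus $\|M\|\le\rho\lambda+\sqrt\varepsilon$. The same two inequalities give
$$\mathbb E\langle X,\psi\rangle=\lambda^2-m\ge\lambda^2-2m+\|M\|^2-\varepsilon\ge(1-\rho^2)\lambda^2-\varepsilon.$$
This proves (a).

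Part (b) follows from $\Pr[|M|>r]\le\|M\|^2/r^2$ and tolerance. For (c), apply undetectability to the detector that checks whether $f[w]$ misclassifies a fixed labeled example. Then average over the example. ∎

For the corollary, choose $C$ such that the Cloak for $s=1/\varepsilon=N^c$ has size at most $N^{Cc}$, for all integers $c\ge1$ and $N\ge2$. For each $c$, there is $N_c$ such that $\rho_{N^{Cc}}(\psi)\le1/c$ whenever $N\ge N_c$.

For large $N$, let $c(N)$ be the largest integer $c\le\omega(N)/C$ with $N\ge N_c$. Then $c(N)\to\infty$. Theorem 6.2 with $s=1/\varepsilon=N^{c(N)}$ gives the claim. ∎

### A.4 Proof of Theorem 6.4 (Equivalence)

Let $Y'=\psi+Z-e$ be the given edit. Draw a fresh $G$ and put $G'=G-e$. Let $P$ be the law of $(\psi,Z,e,G')$. Let $Q$ be the law obtained by replacing $G'$ with an independent standard Gaussian. Under $P$, the vector $G'$ is $\mathcal N(-e,I)$ given $(\psi,Z,e)$. Therefore
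$$\mathrm{KL}(P\,\|\,Q)=\|e\|^2/2\le r^2/2.\tag{7}$$
We also have
$$Y'+G=\psi+Z+G',\qquad Y'-G=\psi-2e+(Z-G').\tag{8}$$

**Part (a).** By (7), (8) and data processing, the pair $\big(\psi/\sqrt2,\,(Y'+G)/\sqrt2\big)$ satisfies the hypotheses of Theorem 6.1 with $\kappa=r^2/2$. The resulting $M$ is an algorithm on input $Y'$, whose size bound we take as $q$. Theorem 6.1(b) and unrecoverability give
$$\|M\|^2\le\sqrt2\,r\|M\|+r^2+\varepsilon.$$
Solving the quadratic gives $\|M\|\le2r+1$. The output $X$ is $(s,\varepsilon)$-undetectable, and
$$\sqrt2\,X=\psi+(Z+G)-(e+\sqrt2M).$$
This is an edit at level $\sqrt2$, of norm at most $r+\sqrt2(2r+1)\le4r+2$.

**Part (b).** The vector $Y'+G$ is an $r$-edit at level $\sqrt2$. Let $A$ have size at most $s-O(N)$. Let $v$ be the unit vector along $A(Y'+G)$, or a fixed unit vector if that output is zero. Put
$$J_1=\langle v,Y'-G\rangle,\qquad J_2=\langle v,Z-G'\rangle.$$
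By (8) and $|\psi|\le\lambda$,
$$|\langle v,\psi\rangle|\le\min(|J_1|,\lambda)+2|e|+|J_2|.\tag{9}$$

The map $Y'\mapsto\min(J_1^2,\lambda^2)/\lambda^2$ is a detector of size at most $s$. On a standard Gaussian input, the sum and difference with $G$ are independent, so $J_1\sim\mathcal N(0,2)$. Undetectability gives
$$\mathbb E\min(J_1^2,\lambda^2)\le2+\varepsilon\lambda^2.$$

Adjoin the coins of $A$ to both $P$ and $Q$. The vector $v$ is a function of these coins and of $\psi+Z+G'$. Under $Q$ it is independent of $Z-G'$, so $J_2\sim\mathcal N(0,2)$ and $\mathbb E_Qe^{J_2^2/8}=\sqrt2$. By (G3) and (7),
$$\mathbb E_PJ_2^2\le4r^2+4\log2.$$

Taking $L^2$ norms in (9) gives $\|\langle v,\psi\rangle\|\le4r+4+\lambda\sqrt\varepsilon$. Finally, $\mathbb E\langle A,\psi\rangle\le\|A\|\,\|\langle v,\psi\rangle\|$ by Cauchy–Schwarz. ∎

### A.5 Proof of Theorem 6.5 (From Certifiers to Estimators)

**Step 1: The estimator.** Put $K=\lambda^2/\sqrt\delta$ and $\sigma^2=\delta/(8N)$. Run Algorithm 1 with $u_i=K\nabla V_i^D$, and output $\hat t=M/\lambda$. Use enough calls that each $U_i$ has conditional mean squared error at most $\delta/8$. Choose $h$ so that
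$$\frac h{2\sigma^2}\big((\lambda+K/\sigma)^2+1\big)\le\delta/8.$$
The running time is polynomial, and no parameter depends on $t$ or $T$.

**Step 2: Energy balance.** Here $\psi=\lambda t$, $\kappa=0$ and $b_i=\psi$. Put $p=\mathbb ED(X)$, and define $a$ and $m$ as in Appendix A.2. Since $|u_i|\le K/\sigma$, Lemma A.1 gives
$$p-\mathbb ED(Z)\le\frac{m-a^2}K+\frac\delta4.$$
Hence $a^2\le m-Kp+\tfrac54\lambda^2\sqrt\delta$. By (3), $\|M\|^2\le a^2+\delta/4$. For $R=\|M-\psi\|$, it follows that
$$R^2=\|M\|^2-2m+\lambda^2\le(\lambda^2-m)-Kp+\tfrac32\lambda^2\sqrt\delta.\tag{10}$$

**Step 3: Soundness.** Since $X=\psi-M+Z$, we have $\lambda^2-m=\lambda\,\mathbb E\langle t,X\rangle$ and $\|\langle t,X\rangle\|\le R+1$. The certifier outputs $1$ whenever $\langle t,X\rangle>S$, so this event has probability at most $p$. By Cauchy–Schwarz,
$$\lambda^2-m\le\lambda S+\lambda\sqrt p\,(R+1).$$
Moreover,
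$$\lambda\sqrt p\,(R+1)-Kp\le\frac{\lambda^2(R+1)^2}{4K}\le\frac{\sqrt\delta}2(R^2+\lambda^2).$$
Substituting into (10) gives $(1-\sqrt\delta/2)R^2\le\lambda S+2\lambda^2\sqrt\delta$. As $S\le\lambda$,
$$\mathbb E|\hat t-t|^2=\frac{R^2}{\lambda^2}\le(1+\sqrt\delta)\Big(\frac S\lambda+2\sqrt\delta\Big)\le\frac S\lambda+5\sqrt\delta.\qquad∎$$

**Sharpness.** Let $T$ be the standard basis and $S=\sqrt{2\log N}$. Comparing the largest coordinate with $S$ is a certifier with $\delta=o(1)$.

Plant a uniform $t\in T$ at strength $\lambda=(1-c)S$, for a constant $c\in(0,1)$. With probability $1-o(1)$, the planted coordinate is $(1-c+o(1))S$, while some other coordinate is $(1-o(1))S$. Posterior weights are proportional to $e^{\lambda Y_j}$, so the posterior weight of the true $t$ tends to zero. The minimum mean squared error is one minus the expectation of that weight, and so it tends to $1$.

### A.6 Proofs of Theorem 7.1 and Lemma 7.2

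**Theorem 7.1.** Write $z=z(x^*)$. On the event (4), the target class wins whenever $\langle X,z\rangle\ge\Gamma/\tau=\lambda\beta/2$. On that event,
$$\langle X,z\rangle\ge\lambda\beta-|\langle Z,z\rangle|-|M|.$$
The vector $Z$ is independent of $z$. By Theorem 6.2(a), the variable $|\langle Z,z\rangle|+|M|$ has $L^2$ norm at most $\rho\lambda+2$. Markov's inequality for its square proves (a).

For (b), at each fixed point the reference changes one logit, by a centered Gaussian of variance at most $\tau^2$. This change has magnitude at least $\gamma$ with probability at most $2e^{-\gamma^2/2\tau^2}$. Take a union bound over the $|\mathcal T|+1$ points. ∎

**Lemma 7.2.** Let $Y=\lambda\phi+Z$. Comparing with $\mathcal N(0,I)$ gives $I(\phi;Y)\le\lambda^2/2$. Let $v$ be the unit vector along $A(Y)$, chosen as in Appendix A.4, and put $p=\Pr[|\langle v,\phi\rangle|>\eta]$.

Under the product of the marginals of $v$ and $\phi$, this event has probability at most $e^{-H}$. Data processing gives $pH-\log2\le\lambda^2/2$. Therefore
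$$\mathbb E\langle v,\phi\rangle^2\le\eta^2+p\le\eta^2+\frac{\lambda^2+2}{2H}.$$
Cauchy–Schwarz completes the proof. ∎

### A.7 Proof of Proposition 8.1 (Necessity of the Overhead)

Put $\lambda=N^{0.3}$ and $\mu=N^{0.2}$. For vectors $v_1,\dots,v_K$ to be fixed, let
$$\psi=\lambda G/\sqrt N+\mu v_J,$$
where $J$ is uniform in $\{1,\dots,K\}$. The detector outputs $1$ if $\max_j\langle w,v_j\rangle\ge\mu/2$.

**Step 1: A fixed map.** For $M\in\mathcal M$ and $v\in\mathbb R^N$, take $Y=Z+\lambda G/\sqrt N+\mu v$ and define
$$p_M(v)=\Pr\big[|M(Y)|\le4\lambda\ \text{ and }\ \langle Y-M(Y),v\rangle<\mu/2\big].$$
Draw $v\sim\mathcal N(0,I/N)$. Then $\langle Y,v\rangle/\mu\to1$ in probability. Given $Y$, the vector $v$ is Gaussian with mean $cY$ for some $0\le c\le\mu/N$, and with covariance at most $I/N$. Thus
$$\mathbb E\big[\langle M,v\rangle^2\,\mathbf 1_{|M|\le4\lambda}\big]\le16\lambda^2\Big(\frac{\mu^2\,\mathbb E|Y|^2}{N^2}+\frac1N\Big)=O(1).$$
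It follows that $\mathbb E\,p_M(v)=o(1)$, uniformly in $M$.

**Step 2: All maps.** Draw the $v_j$ independently from $\mathcal N(0,I/N)$. For large $N$, Hoeffding's inequality bounds the probability that $K^{-1}\sum_jp_M(v_j)>0.1$ by $e^{-0.016K}$. By a union bound, we can fix the $v_j$ so that this average is at most $0.1$ for every $M\in\mathcal M$, and so that $|v_j|\le2$ for all $j$.

Now $\lambda\le\|\psi\|\le2\lambda$. If $\|M\|\le\|\psi\|$, then $\Pr[|M|>4\lambda]\le1/4$. The detector therefore outputs $1$ on $Y-M$ with probability at least $0.65$. On $Z$, it does so with probability at most $Ke^{-\mu^2/32}=o(1)$.

**Step 3: Unrecoverability.** The conditional mean of $\lambda G/\sqrt N$ given $(Y,J)$ has $L^2$ norm at most $\lambda^2/\sqrt N$. Hence every estimator $A$ satisfies
$$\mathbb E\langle A,\psi\rangle\le\big(\lambda^2/\sqrt N+2\mu\big)\|A\|=o(\lambda)\,\|A\|.\qquad∎$$
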